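# Learning With Kernels Without Localization: An Elementary Proof of a Local Rademacher Complexity-Based Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— Oneto *et al.* bounded the generalization error of linear separators in a kernel space, under the linear loss, through the fixed point of a function of the eigenvalues of the Gram matrix. Their proof combines a general local Rademacher complexity (LRC) theorem with three lemmas. In this paper, we prove the same bound, with the same constants, using only one chord of a convex function and the Cauchy–Schwarz and Markov inequalities. The proof gives more: the fixed point can be deleted from the bound, the factor in front of the empirical error can be set to one, and the failure probability drops from $3e^{-x}$ to $2e^{-x}$. We also show that a spectral estimate used in the original proof does not hold as printed, and we give a valid form of it.**

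***Index Terms*— Concentration inequalities, generalization error, kernel methods, linear loss, local Rademacher complexity (LRC).**

## I. Introduction

Kernel methods learn a linear function in a feature space, so the choice of a kernel determines the space of hypotheses. Statistical learning theory measures the size of this space with the Rademacher complexity (RC) [1]. Its local version, the LRC, looks only at the hypotheses with small error [2], [3], and for kernel classes it is governed by the spectrum of the kernel [2], [4], [5].

Oneto *et al.* [6] used these tools to study graph kernels. Their main theoretical result [6, Corollary 10] is a generalization bound for the linear loss which can be computed from the eigenvalues of the Gram matrix. We know of no proof of it other than the original one.

On another front, it is known that the linear loss depends on the data only through a mean vector. Van Rooyen *et al.* [7] combine this fact with a bound on the mean, credited to Altun and Smola [8] and proved by McDiarmid's inequality, to obtain a uniform generalization bound. This is the work closest to ours.

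Concentration of sums of bounded vectors is also well understood. Kallenberg and Sztencel [9] reduce the problem to the plane (see also Hayes [10]). Pinelis [11] controls the hyperbolic cosine of the norm through a second-order differential inequality. Juškevičius and Šileikis [12] recently recovered his tail bound in Euclidean spaces by means of the planar reduction.

In this paper, we make two observations. First, the last term of the bound of [6] already covers the whole gap between the generalization error and the empirical error. Second, the concentration needed to see this follows from Hoeffding's chord argument [13], applied to the *squared* norm. The resulting proof invokes no external concentration or complexity theorem. It needs no symmetrization, Doob martingale, dimension reduction, or spectral decomposition.

The reduction to the mean is the one used in [7], and the hyperbolic cosine and the resulting tail bound come from [11]. We have not seen the chord step in this form, although it is short enough to be folklore.

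Sections II–IV fix the notation and describe the original argument. Section V states our results, Section VI discusses the spectral estimate, and Section VII concludes. Appendices A–C contain the entire proof of the bound.

## II. Learning Framework

We use the notation of [6]. Let $\mu$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent samples from $\mu$. Given a loss $\ell$ with values in $[0,1]$, the generalization error and the empirical error of a hypothesis $h\in\mathcal H$ are

$$L(h)=\mathbb E\,\ell(h(X),Y),\qquad \widehat L_n(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i).\tag{1}$$

Throughout, $x>0$ is a fixed confidence parameter.

## III. Rademacher Complexity and Generalization Error

Let $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)^T$ be a vector of independent uniform signs. The RC of $\mathcal H$ is

$$\widehat R_n(\mathcal H)=\mathbb E_{\boldsymbol\sigma}\sup_{h\in\mathcal H}\frac2n\sum_{i=1}^n\sigma_i\,\ell(h(X_i),Y_i),\tag{2}$$

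and the LRC at level $c_1$ is the RC of

$$\mathcal H_{c_1}=\Big\{h\in\mathcal H\ \Big|\ \frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)^2\le c_1\Big\}.\tag{3}$$

The argument of [6] starts from a general theorem [6, Theorem 2], quoted from [2] and [3], which bounds $L(h)$ through a fixed point built from the LRC. It then recenters $\mathcal H_{c_1}$ at a constrained least squares solution [6, Lemmas 3 and 4]. Finally, it bounds the RC of an intersection of two ellipsoids [6, Lemma 8]. Our proof uses none of these steps.

## IV. Learning With Kernels

Let $\phi$ be a measurable map from $\mathcal X$ to a real separable Hilbert space $\mathcal K$, and let $H>0$. The hypotheses and the loss are

$$\mathcal H=\{h(X)=W\cdot\phi(X)\mid\|W\|\le H\},\qquad \ell(h(X),Y)=\frac{1-Yh(X)}2.\tag{4}$$

We assume that

$$H\|\phi(X)\|\le1\quad\text{almost surely},\tag{5}$$

which says that the loss takes values in $[0,1]$. This includes the setting of [6, eq. (9)], where $H\le1$ and $\|\phi(X)\|\le1$.

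Write $\Phi W=(W\cdot\phi(X_i))_{i=1}^n$ and $\boldsymbol y=(Y_i)_{i=1}^n$. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of the Gram matrix $\Phi\Phi^T$, and let $W^*$ minimize $\|\Phi W-\boldsymbol y\|^2$ over $\|W\|\le H$. As in [6], define

$$c_1(\alpha,r)=\frac1{\alpha^2}\Big(3r+\sqrt{\frac x{2n}}\Big),\qquad c_2(\alpha,r)=4nc_1(\alpha,r)-\|\Phi W^*-\boldsymbol y\|^2,$$

$$\widehat\psi_n(r)=\sup_{\alpha\in(0,1]}\alpha\frac{2H}n\sqrt{\sum_{i=1}^n\min\Big[\frac{c_2(\alpha,r)}4,\lambda_i\Big]}+\sqrt{\frac{2x}n}.\tag{6}$$

The supremum runs over those $\alpha$ for which the square root is defined, which include all sufficiently small $\alpha$. It is taken for granted in [6] that $\widehat\psi_n$ is subroot and so has a unique positive fixed point. Appendix D verifies this for completeness.

## V. Accuracy of Kernels

We begin with the effect of adding one centered random vector to a fixed one.

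*Lemma 1: Let $\xi$ be a random vector in $\mathcal K$ with $\mathbb E\xi=0$ and $\|\xi\|\le c$ almost surely. Then, for every $s\in\mathcal K$,*

$$\mathbb E\cosh\|s+\xi\|\le\cosh\|s\|\,\cosh c.\tag{7}$$

Appendix A gives the proof. Applying the lemma once per sample controls all the hypotheses together.

*Theorem 2: Under (4) and (5), with probability at least $1-2e^{-x}$, every $h\in\mathcal H$ satisfies*

$$|L(h)-\widehat L_n(h)|\le2\sqrt{\frac x{2n}}.\tag{8}$$

Appendix B derives this from Lemma 1. The tail bound behind it is a special case of [11, Theorem 3.5], which we do not use. The main result of [6] is now immediate.

*Corollary 3 [6, Corollary 10]: Under (4) and (5), let $\widehat r_n$ be the fixed point of (6). With probability at least $1-3e^{-x}$, every $h\in\mathcal H$ satisfies*

$$L(h)\le\inf_{K>1}\Big[\frac K{K-1}\widehat L_n(h)+K\widehat r_n+2\sqrt{\frac x{2n}}\,\Big].\tag{9}$$

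See Appendix C for the proof. We write an infimum because the minimum is not attained when $\widehat L_n(h)=0$.

*Remark 1:* By (6), $\widehat r_n\ge\sqrt{2x/n}=2\sqrt{x/(2n)}$. Hence, for every kernel and every sample, (9) adds to the empirical error at least twice as much as (8) does. A similar comparison would derive (9) from the bound of [7], at the price of importing McDiarmid's inequality and an estimate of the expected norm.

*Remark 2:* Assumption (5) cannot be dropped from Corollary 3. Suppose that $H\|\phi(X_0)\|>1$ and that $\mu$ is the point mass at $(X_0,+1)$. Then $W=H\phi(X_0)/\|\phi(X_0)\|$ gives $L(h)=\widehat L_n(h)<0$. Letting $K\downarrow1$ shows that the right side of (9) is $-\infty$.

## VI. Expressiveness of Kernels

This section is not needed for Corollary 3. It concerns the intermediate estimate [6, eq. (32)], which is of separate interest because the LRC serves in [6] as a measure of expressiveness. With $c_2=4nc_1-\|\Phi W^*-\boldsymbol y\|^2$, that estimate reads

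$$\widehat R_n(\mathcal H_{c_1})\le\frac{2H}n\sqrt{\sum_{i=1}^n\min\Big[\frac{c_2}4,\lambda_i\Big]}.\tag{10}$$

It does not hold in general. Take $\mathcal K=\mathbb R$, $\phi\equiv1$, $H=1/2$, $c_1=5/16$, and a sample with equally many labels of each sign. Then $\|\Phi W-\boldsymbol y\|^2=n(1+W^2)$, so $W^*=0$, $c_2=n/4$, and $\mathcal H_{c_1}=\mathcal H$. The only nonzero eigenvalue is $n$, so the right side of (10) equals $1/(4\sqrt n)$. On the other hand, for $T=\sum_i\sigma_i$, Hölder's inequality and $\mathbb ET^4\le3n^2$ give

$$\widehat R_n(\mathcal H_{c_1})=\frac{\mathbb E|T|}{2n}\ge\frac{(\mathbb ET^2)^{3/2}}{2n\,(\mathbb ET^4)^{1/2}}\ge\frac1{2\sqrt{3n}}>\frac1{4\sqrt n}.$$

The same example contradicts [6, Lemma 8] as printed. Our proof of Corollary 3 therefore also closes a gap in the original derivation.

The defect lies only in the constants and in the position of $H$. The recentering of [6], combined with the standard splitting of the spectrum [2], [4], [5], gives the following valid form.

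*Lemma 4: If $c_2=4nc_1-\|\Phi W^*-\boldsymbol y\|^2\ge0$, then*

$$\widehat R_n(\mathcal H_{c_1})\le\frac1n\sqrt{2\sum_{i=1}^n\min[c_2,H^2\lambda_i]}.\tag{11}$$

Appendix E gives the proof. Thus the LRC can still be bounded in polynomial time, as claimed in [6].

## VII. Conclusion

We proved the kernel LRC bound of [6], with its original constants, by an argument about as long as the proof of the scalar Hoeffding inequality. The proof shows that the validity of this bound does not depend on the spectrum of the Gram matrix: any nonnegative number can replace $\widehat r_n$. This conclusion is specific to the linear loss and to the $n^{-1/2}$ term in (9). It does not concern the fast rates of [2] or the experimental findings of [6].

## Appendix: Proofs

### A. Proof of Lemma 1

*Proof:* The function $g(u)=\cosh\sqrt u=\sum_{j\ge0}u^j/(2j)!$ has nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Put

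$$U=\|s\|^2+2\,s\cdot\xi+c^2\ \ge\ \|s+\xi\|^2.$$

By the Cauchy–Schwarz inequality, $U$ lies between $a=(\|s\|-c)^2$ and $b=(\|s\|+c)^2$. Since $\mathbb E\xi=0$, its mean is the midpoint $(a+b)/2$. Bounding $g$ on $[a,b]$ by its chord, we get

$$\mathbb E\cosh\|s+\xi\|\le\mathbb Eg(U)\le\frac{g(a)+g(b)}2=\frac{\cosh(\|s\|-c)+\cosh(\|s\|+c)}2=\cosh\|s\|\cosh c.\qquad\blacksquare$$

### B. Proof of Theorem 2

*Proof:* Let $c=\sqrt{2x/n}$, which is the right side of (8), and set

$$\xi_i=\frac{cH}2\big(Y_i\phi(X_i)-\mathbb E[Y\phi(X)]\big),\qquad S_j=\xi_1+\dots+\xi_j,\qquad S_0=0.$$

The $\xi_i$ are independent and centered, and $\|\xi_i\|\le c$ by (5). By (4), every $h\in\mathcal H$ satisfies

$$|L(h)-\widehat L_n(h)|=\frac{|W\cdot S_n|}{ncH}\le\frac{\|S_n\|}{nc}.\tag{12}$$

For $j=1,\dots,n$, condition on $S_{j-1}$ and apply Lemma 1 to $\xi_j$. Since $\cosh c\le e^{c^2/2}$ (compare the two power series term by term), this gives

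$$\mathbb E\cosh\|S_n\|\le(\cosh c)^n\le e^{nc^2/2}=e^x.$$

By Markov's inequality,

$$\mathbb P\{\|S_n\|>2x\}\le\frac{e^x}{\cosh2x}\le2e^{-x}.$$

Outside this event, the right side of (12) is at most $2x/(nc)=c$. ∎

### C. Proof of Corollary 3

*Proof:* We have $\widehat L_n(h)\ge0$ by (5), and $\widehat r_n=\widehat\psi_n(\widehat r_n)\ge0$. So, for every $K>1$, the bracket in (9) is at least $\widehat L_n(h)+2\sqrt{x/(2n)}$. By Theorem 2, this is at least $L(h)$ for all $h\in\mathcal H$, with probability at least $1-2e^{-x}\ge1-3e^{-x}$. ∎

### D. The Fixed Point Is Well Defined

Substituting $\beta=\alpha^2$ in (6) gives $\widehat\psi_n(r)=\frac{2H}n\sqrt{G(r)}+\sqrt{2x/n}$, where

$$G(r)=\sup_{\beta\in(0,1]}\sum_{i=1}^n\min\Big[3nr+\sqrt{\frac{nx}2}-\frac\beta4\|\Phi W^*-\boldsymbol y\|^2,\ \beta\lambda_i\Big].$$

Values of $\beta$ with a negative sum do not affect the supremum. The function $G$ is nonnegative, nondecreasing, and bounded on $[0,\infty)$. It is concave because the sum is jointly concave in $(r,\beta)$.

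Hence $G$ is continuous and $G(r)/r$ is nonincreasing on $(0,\infty)$. Thus $\widehat\psi_n$ is positive and nondecreasing with $\widehat\psi_n(r)/\sqrt r$ nonincreasing, that is, subroot. Moreover, $\widehat\psi_n(r)/r$ decreases continuously and strictly from $+\infty$ to $0$, so it equals one exactly once.

### E. Proof of Lemma 4

*Proof:* For a fixed sample, the signs $-\sigma_iY_i$ are independent and uniform. Therefore $n\widehat R_n(\mathcal H_{c_1})=\mathbb E_{\boldsymbol\sigma}\sup\boldsymbol\sigma^T\Phi W$, where the supremum is over all $W$ with $\|W\|\le H$ and $\|\Phi W-\boldsymbol y\|^2\le4nc_1$.

For such $W$, the optimality of $W^*$ on the ball gives $(\Phi W^*-\boldsymbol y)^T\Phi(W-W^*)\ge0$, and so

$$\|\Phi(W-W^*)\|^2\le\|\Phi W-\boldsymbol y\|^2-\|\Phi W^*-\boldsymbol y\|^2\le c_2.$$

Let $d$ be the number of indices with $H^2\lambda_i>c_2$. Let $P$ be the orthogonal projector onto the span of the corresponding eigenvectors of $\Phi\Phi^T$. Writing $\Phi W=P\Phi W^*+P\Phi(W-W^*)+(I-P)\Phi W$, we obtain

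$$\boldsymbol\sigma^T\Phi W\le\boldsymbol\sigma^TP\Phi W^*+\sqrt{c_2}\,\|P\boldsymbol\sigma\|+H\|\Phi^T(I-P)\boldsymbol\sigma\|.$$

The right side does not depend on $W$, and its first term has mean zero. Also, $\mathbb E\|P\boldsymbol\sigma\|^2=d$ and $\mathbb E\|\Phi^T(I-P)\boldsymbol\sigma\|^2=\sum_{i>d}\lambda_i$. By Jensen's inequality,

$$n\widehat R_n(\mathcal H_{c_1})\le\sqrt{dc_2}+\sqrt{\sum_{i>d}H^2\lambda_i}\le\sqrt{2\sum_{i=1}^n\min[c_2,H^2\lambda_i]}.\qquad\blacksquare$$
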